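# A SHORT GLOBAL CONVERGENCE PROOF FOR NONLINEAR APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Schaback's quantitative global convergence theorem for trust-region, line-search and Levenberg–Marquardt methods, with or without projections, is derived from one trial step per iteration, selected by a free threshold. No bound on the accepted radius, stepsize or damping parameter is needed. The outer function is assumed convex, Lipschitz and bounded below, and the a-priori parameters uniformly bounded. For a Lipschitz Jacobian the stationarity measure is then square summable, except that line searches with positive semidefinite second-order terms get the exponent four. For a uniformly continuous Jacobian it still tends to zero.*

## 1 Introduction

The setting is that of SCHABACK [11], which goes back to POWELL [8]. Let $h:\mathbf R^m\to\mathbf R$ be convex and bounded below, and let $f:\mathbf R^n\to\mathbf R^m$ be of class $C^1$. The function to be minimized is $F:=h\circ f$. At a point $x$ it has the convex model

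$$\varphi(s):=h(f(x)+\nabla f(x)s),\qquad \varphi(0)=F(x),$$

and stationarity is measured by

$$\psi(x):=F(x)-\min_{\|s\|\le1}\varphi(s). \tag{1}$$

As in [11], we assume throughout that $h$ has a Lipschitz constant $L$ on the region where it is evaluated, and that $\nabla f$ has a modulus of continuity $\omega$, with $\omega(0+)=0$, on a convex set containing the iterates and trial points. Then

$$|F(x+s)-\varphi(s)|\le L\|s\|\,\omega(\|s\|). \tag{2}$$

Subadditivity of $\omega$ gives $\omega(t)\le(1+t/\delta)\,\omega(\delta)$ for all $\delta>0$. So for every $\epsilon>0$ there is a $K\ge1$ with

$$F(x+s)\le\varphi(s)+\epsilon\|s\|+K\|s\|^2. \tag{3}$$

In the **Lipschitz case** $\omega(t)\le \mathrm{const}\cdot t$ we may also take $\epsilon=0$.

The main result of [11] is its Theorem 5.3. It asserts $\sum_k\psi^2(x_k)<\infty$ for a class of backtracking methods, excluding line searches with second-order terms. Theorem 5.4 there gives $\sum_k\psi^4(x_k)<\infty$ for the excluded methods, and Theorems 5.1 and 5.2 give $\psi(x_k)\to0$. We prove all these convergence assertions by one argument, which uses no result from the literature.

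For the sums we assume the Lipschitz case, a uniform bound on the a-priori second-order terms, and starting radii that are not too small. These conditions are partly tacit in [11]. Section 6 shows that its Theorem 5.3 is false if any of them is dropped.

## 2 General Backtracking Principle

The shortest proofs known to us first determine how small a control parameter must be to force acceptance. They deduce a bound on the parameter actually accepted, and insert it into an estimate of the predicted gain. This is the route of [11], of CARTIS, GOULD and TOINT [3] for composite trust-region and regularization methods, and of BURKE and ENGLE [2, Theorem 4.1] for composite line searches. It is also that of the concise smooth analysis of CURTIS, LUBBERTS and ROBINSON [4, Lemmas 2.2–2.5]. Unified theories are due to TOINT [12] and to GRAPIGLIA, YUAN and YUAN [5], while RIEUSSEC and BASTIN [9] make the radius bound an axiom. Several of these papers also treat radii inherited from the previous iteration, which we do not.

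We omit both the acceptance condition and the bound on the accepted parameter. Instead we inspect the trial at which the parameter crosses an arbitrary threshold $\theta$, and choose $\theta$ at the very end. Termination of the inner loop, convergence and summability then follow from the same inequality.

The other ingredients are borrowed. Drawing information from a failed trial is the classical argument for ARMIJO's rule [1] and for direct search [6]. Estimates like (3) are used by NESTEROV [7]. Lemma 4.1 is POWELL's comparison [8] in the projected form of [11], and summing the decrease of $F$ to get a quantitative result follows [10].

A **trial** at $x=x_k$ has a control parameter $\lambda>0$. It produces a step $s$ and a prediction $\Phi(s)$ of $F(x+s)$. We call $G:=F(x)-\Phi(s)$ its **predicted gain**, and fix $\gamma,\nu\in(0,1)$.

**Axiom 2.1** *Trials are made with $\lambda=\lambda_0,\nu\lambda_0,\nu^2\lambda_0,\dots$ until*

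$$F(x)-F(x+s)\ge\gamma G, \tag{4}$$

*and then $x_{k+1}:=x+s$. If all trials fail, $x_{k+1}:=x$.*

The starting value $\lambda_0$ may depend on $k$. We write $\Delta_k:=F(x_k)-F(x_{k+1})$.

**Lemma 2.1** *For $0<\theta\le\lambda_0$, the last trial with $\lambda\ge\theta$ satisfies either $\gamma G\le\Delta_k$, or*

$$\lambda<\theta/\nu\quad\text{and}\quad(1-\gamma)G<F(x+s)-\Phi(s). \tag{5}$$

**Proof:** If this trial passes, (4) reads $\gamma G\le\Delta_k$. If it fails, another trial follows, so $\nu\lambda<\theta$. The second part of (5) is the negation of (4). ■

## 3 A Family of Methods

Let $U_t$ be the closed ball of radius $t$ about $0$, and let $\hat s$ attain the minimum in (1). Each iteration may use a linear projector $P$ with $\|P\|\le1$, a bound also used in [11, Lemma 4.2]. The projector has to pass the test

$$\varphi(P\hat s)\le F(x)-\tfrac12\psi(x), \tag{6}$$

which is (24) of [11]. The identity passes. So does any $P$ with $\|\nabla f(x)(v-Pv)\|\le\sigma\|v\|$ for all $v$ and $2L\sigma\le\psi(x)$, because $\varphi(P\hat s)\le\varphi(\hat s)+L\sigma$. If $\psi(x)>0$, finitely many reductions of $\sigma$ by the factor $\nu$ therefore achieve (6).

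A trial takes a symmetric matrix $B$ and a set $\tilde S$, and computes a minimizer $\tilde s$ of

$$\Phi(s):=\varphi(s)+\tfrac12s^TBs$$

over $P\tilde S$. The minimizer is assumed to exist, but need not be unique. There are constants $r\in(0,1]$ and $R,M>0$, independent of $k$ and $\lambda$, such that $\lambda_0\ge r$ and the method is of one of the following types. The bounds on $B$ hold for all $v\in\mathbf R^n$.

**(T) Trust regions.** The control is the radius:

$$U_\lambda\subset\tilde S\subset U_{R\lambda},\qquad |v^TBv|\le M\|v\|^2,\qquad s=\tilde s.$$

**(S) Line searches.** The control is the stepsize, with $\lambda_0\le1$:

$$U_r\subset\tilde S,\qquad\|\tilde s\|\le R,\qquad0\le v^TBv\le M\|v\|^2,\qquad s=\lambda\tilde s.$$

The special case $B=0$ is called **(S₀)**.

**(L) Levenberg–Marquardt methods.** The control is the reciprocal of the damping parameter:

$$U_r\subset\tilde S,\qquad\|v\|^2/\lambda\le v^TBv\le M\|v\|^2/\lambda,\qquad s=\tilde s.$$

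The classical choice is $\tilde S=\mathbf R^n$ and $B=\lambda^{-1}Id$.

Types (T) and (S) cover items 2 and 4 of [11, Theorem 5.1], condition (6) covers item 1, and type (L) covers Theorem 5.2 there. The singular bounds permitted in item 2 are treated in part 3 of our Theorem 5.1.

## 4 Basic Estimates

We write $\psi$ for $\psi(x_k)$.

**Lemma 4.1** *Let $0\le\tau\le1$ and $b\ge0$. If $U_\tau\subset\tilde S$ and $v^TBv\le b\|v\|^2$ for all $v$, then*

$$F(x)-\Phi(\tilde s)\ge\tfrac12\tau(\psi-b\tau).$$

**Proof:** The point $\tau P\hat s$ lies in $P\tilde S$ and has norm at most $\tau$. By (6) and the convexity of $\varphi$,

$$\Phi(\tilde s)\le\Phi(\tau P\hat s)\le F(x)-\tfrac12\tau\psi+\tfrac12b\tau^2.\qquad■$$

In type (S) the function $\Phi$ is convex, so

$$G\ge\lambda\,(F(x)-\Phi(\tilde s)). \tag{7}$$

Taking $\tau=0$ now shows $G\ge0$ for all types, and hence $\Delta_k\ge0$. Fix $D>F(x_0)-\inf h$. Then

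$$\sum_k\Delta_k\le D,\qquad\psi(x_k)\le D. \tag{8}$$

We enlarge $M$, if necessary, so that $D/M\le r$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\gamma,\nu,r,R,M$.

**Lemma 4.2** *Let $\epsilon,K$ satisfy (3), and put $\theta_0:=\min(r,\nu/(4K))$. For all $\theta\in(0,\theta_0]$,*

$$\begin{aligned}
\psi&\lesssim\Delta_k/\theta+\epsilon+K\theta&&\text{for (T) and (S}_0),\\
\psi^2&\lesssim\Delta_k/\theta+\epsilon+K\theta&&\text{for (S)},\\
\psi^2&\lesssim\Delta_k/\theta+\epsilon^2&&\text{for (L)}.
\end{aligned} \tag{9}$$

**Proof:** Take the trial of Lemma 2.1. Since $\lambda\ge\theta$, Lemma 4.1 bounds its predicted gain from below, with (7) used for the line searches:

| Type | $b$ | $\tau$ | lower bound on $G/\theta$ |
|---|---|---|---|
| (T) | $M$ | $\theta$ | $(\psi-M\theta)/2$ |
| (S₀) | $0$ | $r$ | $r\psi/2$ |
| (S) | $M$ | $\psi/(2M)$ | $\psi^2/(8M)$ |
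| (L) | $M/\theta$ | $\theta\psi/(2M)$ | $\psi^2/(8M)$ |

On the other hand, either $\gamma G\le\Delta_k$, or (5) and (3) give $\lambda<\theta/\nu$ and

$$(1-\gamma)G\le\epsilon\|s\|+K\|s\|^2-\tfrac12s^TBs.$$

For (T) and (S) we have $\|s\|\le R\lambda$, so the right-hand side is $\lesssim\epsilon\theta+K\theta^2$. For (L) we have $K\le1/(4\lambda)$, so it is at most

$$\epsilon\|s\|-\|s\|^2/(4\lambda)\le\epsilon^2\lambda\le\epsilon^2\theta/\nu.$$

Divide by $\theta$ and compare with the table. ■

## 5 Global convergence

It remains to choose $\theta$.

**Theorem 5.1** *Under the assumptions of section 1, let $\{x_k\}$ be generated by a method of section 3.*

1. *The inner loop is finite at every nonstationary iterate, and $\psi(x_k)\to0$.*

2. *In the Lipschitz case, $\psi^p(x_k)\le C\Delta_k$ with $C$ independent of $k$, and thus*
$$\sum_k\psi^p(x_k)<\infty.$$
*Here $p=2$ for (T), (S₀) and (L), and $p=4$ for (S).*

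3. *Part 1 remains true if $r,R,M$ vary with $k$, provided that for each $\delta>0$ they can be chosen uniformly over all $k$ with $\psi(x_k)\ge\delta$. This allows $M=\mathcal O(\psi^{-\alpha}(x_k))$ for any $\alpha>0$.*

**Proof:** By (8), $\Delta_k\to0$. In (9) let $k\to\infty$, then $\theta\to0$, then $\epsilon\to0$, to obtain $\psi(x_k)\to0$. For fixed $k$, the last two limits show that $\Delta_k=0$ implies $\psi(x_k)=0$. So all trials can fail only at a stationary point.

For part 2 we may therefore assume $\Delta_k>0$. Take $\epsilon=0$, put $\theta=\theta_0\sqrt{\Delta_k/D}$ in the first two lines of (9), and put $\theta=\theta_0$ in the third. This gives $\psi^p(x_k)\le C\Delta_k$, and (8) bounds the sum.

For part 3, note that (8) does not involve $r,R,M$, and that (9) concerns a single iteration. Termination follows as before. If $\psi(x_k)\ge\delta$ held for infinitely many $k$, the three limits taken along these $k$ would give $\delta\le0$. ■

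The same proof tolerates two weaker hypotheses.

**Shrinking radii.** In type (T), $\lambda_0\ge c\psi(x_k)$ with a fixed $c>0$ can replace $\lambda_0\ge r$. Indeed, if $\theta>\lambda_0$, then $\psi<\theta/c$, and the first line of (9) holds trivially. In the last two rows of the table, $U_{c\psi}\subset\tilde S$ can replace $U_r\subset\tilde S$, once $M\ge1/c$.

**Local smoothness.** We used (3) only for a trial with $\lambda<\theta/\nu$. Its step satisfies $\|s\|\le R\theta/\nu$ in types (T) and (S). In type (L), $G\ge0$ gives $\|s\|^2\le2D\theta/\nu$. After decreasing $\theta_0$, we thus need (3) only for $\|s\|\le1$. Convex functions are Lipschitz on bounded sets, so for bounded iterates $f\in C^1$ suffices for part 1, and $f\in C^2$ for part 2.

## 6 Specific examples

These examples are not needed for the proof. They show that the conditions we made explicit, and the exception for line searches, cannot be omitted.

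Let $m=n$ and $P=Id$, let $h$ be the Euclidean norm, and let $f=(2+q,0,\dots,0)$ with $q\ge0$. Wherever $\|\nabla q(x)\|\le1$, we have $\varphi(s)=F(x)+\nabla q(x)s$ on $U_1$ and $\psi(x)=\|\nabla q(x)\|$. We take $\gamma=1/4$ and $\nu=1/2$.

**Singular matrices or small starting values.** Let $n=1$, $q(x)=x^2/2$ and $x_0=1/2$. Consider any of the following:

- a trust region of radius $1$ with $B=x^{-2}$;
- a trust region of starting radius $x^3$ with $B=0$;
- the classical Levenberg–Marquardt method with $\lambda_0=x^2$.

In each case the first trial is $s=-x^3$. It passes, since $G\le x^4$ and the true gain is $x^4-x^6/2$. Thus $x_{k+1}=x_k(1-x_k^2)$ tends to $0$. The product $\prod(1-x_k^2)$ vanishes, and so $\sum\psi^2(x_k)=\sum x_k^2=\infty$. In particular, the singular bounds of [11, Theorem 5.1] do not carry over to its Theorem 5.3.

**A Jacobian that is not Lipschitz.** Let $n=1$, and let $q$ be the even convex $C^1$ function with $q(0)=0$ and

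$$q'(x)=(\log_2(1/x))^{-1/2}\ \text{ on }(0,\tfrac12],\qquad q'(x)=1\ \text{ for }x\ge\tfrac12.$$

Use type (T) with $B=0$, $\tilde S=U_\lambda$, $\lambda_0=1$ and $x_0=1/3$. We claim $x_k=(-1/2)^k/3$.

At this point all radii $\lambda\ge2^{-k}=3|x_k|$ increase $F$ and fail. The next radius leads to $-x_k/2$. With $\ell:=k+\log_23>3/2$, its ratio of true to predicted gain is at least

$$\frac{q'(|x_k|/2)}{3q'(|x_k|)}=\frac13\sqrt{\frac{\ell}{\ell+1}}>\frac14,$$

so it passes. Hence $\psi^2(x_k)=1/(k+\log_23)$, which is not summable.

**Line search with a second-order term.** Let $n=2$, $q(x)=\|x\|^2/2$, $\|x_0\|=1/2$ and $\tilde S=U_1$. Let $B$ be the orthogonal projector onto the span of $x$. Every $\tilde s\in U_1$ with $x^T\tilde s=-\|x\|^2$ minimizes $\Phi$, and we choose one of norm $1$. For every stepsize $\lambda$,

$$\|x+\lambda\tilde s\|^2=\|x\|^2-2\lambda\|x\|^2+\lambda^2\ge\|x\|^2(1-\|x\|^2).$$

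Theorem 5.1 gives $\psi(x_k)=\|x_k\|\to0$, so $\prod(1-\|x_k\|^2)=0$ and $\sum\psi^2(x_k)=\infty$. Thus $p=2$ is false for type (S). We do not claim that $p=4$ is the least valid exponent.
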